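# Trading Coordination for Agents in the Multiagent Stochastic Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many autonomous agents are needed to replace $k$ coordinated ones in the multiagent stochastic shortest path (MSSP) problem. For every fixed $k\ge2$ and MDPs of size $N$, the worst-case answer is $(1+o(1))\log_{k/(k-1)}N$. A team of this size that is at least as fast as the coordinated optimum is computable in polynomial time. We also determine the exact rate at which each added agent lowers the price of autonomy. Without added agents, this price is at most $2H^{1/e}$ in MDPs of diameter $H$, and the exponent is optimal.

## 1 Introduction

Multiagent Stochastic Shortest Path (MSSP) is a planning problem introduced in [Jonáš et al., 2026]. Several agents move in an explicitly given Markov decision process (MDP), and the objective is the expected time until the first of them arrives at its target. *Coordinated* agents follow a controller who observes them all, while an *autonomous* agent observes only itself. The ratio of the two optima is the *price of autonomy*, and Jonáš et al. show that it is unbounded even for two agents.

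Their motivating application is an urgent blood delivery by several cars. A dispatcher who has no control room still has another resource, namely *more cars*. Indeed, in their example with unbounded price, a second copy of one agent brings the ratio down to a constant. This leads to the question studied here: *"How many autonomous agents are as good as $k$ coordinated ones?"*

The MDP of Fig. 1 shows that no number depending only on $k$ is enough. It also turns out to be essentially the worst case.

| state | action | successors |
|---|---|---|
| $\iota$ | *start* | each of $o_1,\dots,o_m$ with probability $1/m$ |
| $o_j$ | *accept* | $s_j$ |
| $o_j$ | *gamble* | $s_m$ with probability $2^{-x_j}$, otherwise $\tau$ |
| $s_j$ | *wait* | $\tau$ with probability $2^{-(k-1)x_j}$, otherwise $s_j$ |

*Figure 1: All agents start in $\iota$, the target $\tau$ is a sink, and $x_1<\dots<x_m$ are positive integers. Each agent receives a random offer $o_j$. A controller of $k$ agents lets one agent with the lowest offer $j$ accept and tells the others to gamble. They all lose with probability at most $2^{-(k-1)x_j}$, and waiting in $s_j$ takes $2^{(k-1)x_j}$ steps on average. Hence, the expected time is at most $3$. An autonomous agent cannot tell whether its offer is the lowest.*

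**Our Contribution.** Let $\theta=1-1/k$ and let $N$ be the size of the MDP. We prove the following.

**(1)** If the best single agent is $R$ times slower than $k$ coordinated agents, then $r$ suitably chosen autonomous agents are at most $R^{\theta^{r-1}}$ times slower. The exponent is optimal *for all $k$ and $r$*.

**(2)** With just the original $k$ agents, the price of autonomy is at most $2H^{1/e}$, where $H$ is the diameter. The exponent $1/e$ is optimal.

**(3)** Our TeamHit algorithm computes a team of at most $\lceil\log_{1/\theta}N\rceil+18k+1$ autonomous agents whose expected time is *at most the coordinated optimum*. It runs in time polynomial in $N$ and $k$, although computing that optimum is PSPACE-hard.

**(4)** With $\log_{1/\theta}(N/(k\ln^4N))$ or fewer agents, every autonomous team can be $N$ times slower than the coordinated one.

Note that $(k-1)\ln N\le\log_{1/\theta}N\le k\ln N$. Hence, (3) and (4) agree up to a factor $1+o(1)$ whenever $k=N^{o(1)}$. For example, two coordinated agents are worth $\log_2N-O(\log\log N)$ autonomous ones in the worst case.

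**Related Work.** In [Jonáš et al., 2026], the coordinated problem is shown to be PSPACE-hard, and the autonomous problem NP-hard for two agents. Their synthesis algorithm for autonomous agents uses gradient descent and has no performance guarantee. They give no upper bound on the price of autonomy and do not compare teams of different sizes across the two settings.

The closest results concern the Min-Element problem, where one probes some of a given list of independent random variables with values in $\{0,\dots,m\}$ to minimize the expected minimum. With an $O(\log\log m)$ times larger budget, a greedy non-adaptive selection comes within a factor $1+\varepsilon$ of the *non-adaptive* optimum [Goel et al., 2010]. The idea of measuring greedy progress on a logarithmic scale comes from that work. With a similar budget, an *adaptive* policy comes within a factor $4$ of the adaptive optimum [Wang et al., 2022]. The latter paper also shows that adaptivity is useless for a single threshold, and Lemma 1 below extends this observation to MDPs. Treating every power of two as a threshold, as discussed there, would give a constant factor with $O(kN)$ autonomous agents. We need only $O(k\log N)$ agents and lose no factor.

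For searching an ordered list of boxes, $k$ searchers without coordination achieve the optimal speed-up $(k+1)^2/(4k)$ [Fraigniaud et al., 2016], so about four times as many searchers compensate for the missing coordination. The form of our question follows the comparison of optimal auctions with additional bidders in [Bulow and Klemperer, 1996].

## 2 Preliminaries

We use standard facts about finite MDPs from [Puterman, 1994]. We write $x^+=\max\{x,0\}$.

**Markov Decision Processes (MDPs).** An MDP $M=(S,\mathit{Act},P)$ has finitely many states and actions, rational transition probabilities $P(s,a,t)$, and an enabled action in every state. Its *size* $N$ is the sum of $1+\lceil\log_2 b\rceil$ over all transitions of positive probability, where $b$ is the denominator of the probability. Hence, $|S|\le N$, and every simple path has probability at least $2^{-N}$.

**Strategies and Teams.** An *instance* consists of an MDP and $k\ge2$ agents. Agent $i$ has an initial state $\iota_i$ and a target set $T_i\not\ni\iota_i$. The instance is *symmetric* if all pairs $(\iota_i,T_i)$ are equal. The agents move simultaneously, and their transitions are independent given their states and actions. We write $\mathit{Hit}_i$ for the time at which agent $i$ first visits $T_i$, and $\mathit{MHit}$ for the earliest such time among all agents present.

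A *coordinated strategy* selects all actions on the basis of the joint history. In an *autonomous profile*, each agent uses only its own history and private randomness. As in [Jonáš et al., 2026], finite-memory strategies may update their memory at random. The infima of $\mathbb E[\mathit{MHit}]$ in the two settings are denoted by $\mathit{Coor}$ and $\mathit{Aut}$. The former is attained, and we always assume that it is finite.

An *$r$-team* consists of $r$ autonomous agents, each of which has the initial state and target set of one of the original agents. We write $\mathit{Aut}_r$ for the infimum of $\mathbb E[\mathit{MHit}]$ over all $r$-teams and their strategies. In a symmetric instance, $\mathit{Aut}=\mathit{Aut}_k$. The value $\mathit{Aut}_1$ and a memoryless strategy attaining it are computable by linear programming.

The *diameter* $H$ is the least integer such that some agent can reach its target from every state in expected time at most $H$. Only Theorem 3 assumes that it exists.

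**Truncated Objectives.** For an integer $a\ge0$ and a real $D\ge1$, put
$$\varphi_{a,D}(t)=\min\{(t-a)^+,D\}.$$
Let $g_i(a,D)$ be the minimum of $\mathbb E[\varphi_{a,D}(\mathit{Hit}_i)]$ over the strategies of agent $i$ alone. This is a finite-horizon problem, so the minimum exists. We abbreviate $g_i(0,D)$ to $g_i(D)$.

The value $q_i(t)=g_i(t,1)$ is the least possible probability of $\mathit{Hit}_i>t$. We put $Q(t)=\prod_{i=1}^kq_i(t)$. Throughout, $\theta=1-1/k$.

## 3 The Price of Autonomy

In this section, we bound the advantage of coordinated agents over autonomous teams of a given size.

**A Product Inequality.** All our upper bounds use the fact that coordination does not help with multiplicative objectives.

**Lemma 1.** *Let $\varphi=\varphi_{a,D}$ and let $\sigma$ be a coordinated strategy. Then $\mathbb E_\sigma[\varphi(\mathit{Hit}_i)]\ge g_i(a,D)$ for every $i$, and*
$$\mathbb E_\sigma\Big[\prod_i\varphi(\mathit{Hit}_i)\Big]\ \ge\ \prod_i g_i(a,D).$$

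*Proof.* Let $V_i^t\ge0$ be the least expected value of $\varphi(\mathit{Hit}_i)$ that agent $i$ can achieve alone, given its first $t$ steps. Then $V_i^0=g_i(a,D)$, and $V_i^t=\varphi(\mathit{Hit}_i)$ for $t\ge a+D$.

Condition on the joint history up to time $t$ and on the next joint action. By the Bellman equations, the conditional mean of $V_i^{t+1}$ is at least $V_i^t$. The variables $V_1^{t+1},\dots,V_k^{t+1}$ are conditionally independent, because each depends only on the next state of its own agent. Hence, every $V_i^t$ and also $\prod_iV_i^t$ are submartingales. ∎

For $D=1$, Lemma 1 gives
$$\Pr\nolimits_\sigma[\mathit{MHit}>t]\ \ge\ Q(t).\tag{1}$$
For general $D$, we bound all factors except that of the fastest agent by $D$ and obtain
$$\prod_i g_i(a,D)\ \le\ D^{k-1}\,\mathbb E_\sigma[(\mathit{MHit}-a)^+].\tag{2}$$
Finally, let $Y\ge0$ be independent of $\mathit{Hit}_i$, with $\mathbb E[Y]\le D$. By Jensen's inequality,
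$$\mathbb E\big[\min\{Y,(\mathit{Hit}_i-a)^+\}\big]\ \le\ \mathbb E[\varphi_{a,D}(\mathit{Hit}_i)].\tag{3}$$
Thus, an agent joining a team may plan as if the team arrived exactly at its expected time.

**Teams of $r$ Agents.** Each added agent shrinks the logarithm of the slowdown by the factor $\theta$.

**Theorem 1.** *For every instance and every $r\ge1$,*
$$\frac{\mathit{Aut}_r}{\mathit{Coor}}\ \le\ \Big(\frac{\mathit{Aut}_1}{\mathit{Coor}}\Big)^{\theta^{r-1}}.$$

*Proof.* Suppose that a team has expected time at most $D$. By (2), some $i$ satisfies $g_i(D)\le D^\theta\mathit{Coor}^{1-\theta}$. Add a copy of agent $i$ with a strategy attaining $g_i(D)$. By (3), the new team has expected time at most $\mathit{Coor}\cdot(D/\mathit{Coor})^\theta$. Now start with the best single agent and repeat this step $r-1$ times. ∎

The next theorem shows that this rate is optimal, even when all agents have the same initial state and target.

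**Theorem 2.**

*(a) For all $k\ge2$, $r\ge1$ and $\varepsilon>0$, there are symmetric instances with $k$ agents, $\mathit{Coor}\le3$, and arbitrarily large $\mathit{Aut}_1$ such that $\mathit{Aut}_r\ge\mathit{Aut}_1^{\theta^{r-1}-\varepsilon}$.*

*(b) There is $N_0$ such that for all $N\ge N_0$, $k\ge2$ and $1\le r\le\log_{1/\theta}(N/(k\ln^4N))$, some symmetric instance with $k$ agents and size at most $N$ has $\mathit{Aut}_r\ge N\cdot\mathit{Coor}$.*

The instances are those of Fig. 1. Intuitively, an autonomous agent is summarized by the lowest offer at which it gambles. In a fast team, consecutive thresholds grow by a factor of about $1/\theta$, and they must span the whole range of offers. The proof is in the Supplementary Material.

**The Original Agents.** For symmetric instances, Theorem 1 with $r=k$ bounds the price of autonomy. In general, its proof may select the same agent repeatedly. Using every agent exactly once requires a different argument, in which the agents join in random order.

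**Theorem 3.** *Every instance of diameter $H$ satisfies*
$$\frac{\mathit{Aut}}{\mathit{Coor}}\ \le\ 2\Big(\frac H{\mathit{Coor}}\Big)^{1/e}.$$
*No smaller exponent is valid for all $k$, even with a larger constant factor. For $k=2$, the optimal exponent is $1/3$.*

The proof is also in the Supplementary Material. It shows that the example of [Jonáš et al., 2026] is already extremal for two agents.

## 4 Matching the Coordinated Optimum

The bound of Theorem 1 approaches $\mathit{Coor}$ but never reaches it. Furthermore, its proof solves finite-horizon problems whose horizon can be exponential in $N$. In this section, we remove both limitations.

**Theorem 4.** *Let $n$ be the least positive integer with $\mathit{Aut}_1\le4^n$. Then $n\le N$, and a team of $\lceil\log_{1/\theta}n\rceil+18k+1$ autonomous agents with finite-memory strategies and*
$$\mathbb E[\mathit{MHit}]\le\mathit{Coor}$$
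*is computable in time polynomial in $N$ and $k$.*

In particular, $O(k\log\log N)$ agents suffice when $\mathit{Aut}_1$ is polynomial in $N$. We need two lemmas, both proven in the Supplementary Material.

**Lemma 2.** *We have $\mathit{Aut}_1\le4^N$, and $0\le Q(t-1)-Q(t)\le kN/t$ for all $t\ge1$.*

**Lemma 3.** *Let $\delta\in(0,1]$ be the inverse of an integer. There is a procedure $\mathrm{Solve}(i,a,D)$, for rational $D\ge1$, returning a finite-memory strategy of agent $i$ and a rational $z$ such that, under this strategy,*
$$\mathbb E[\varphi_{a,D}(\mathit{Hit}_i)]\ \le\ z\ \le\ (1+\delta)\,g_i(a,D)+\delta a.$$
*If $a+D\le1/\delta$, then $z=g_i(a,D)$. The running time is polynomial in $N$, $1/\delta$, and the bit lengths of $a$ and $D$.*

For the rest of this section, we fix $W=16kN$ and $\delta=1/(32kW)$.

**Choosing a Deadline.** We split the time axis at a point $u$ where $Q$ has dropped noticeably. The team will essentially match the controller before $u$ and beat it after $u$.

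For an integer $v\ge0$, let $w=\lfloor v/W\rfloor$. Let $z_i$ be the number returned by $\mathrm{Solve}(i,v,w+1)$, and put
$$\beta(v)=\prod_i\min\{1,\ z_i/(w+1)\}.$$
The function $\varphi_{v,w+1}(t)/(w+1)$ lies between the indicators of $t>v+w$ and $t>v$. This has the following consequences.

- Under the $k$ returned strategies, $\Pr[\mathit{MHit}>v+w]\le\beta(v)$.
- We have $z_i/(w+1)\le q_i(v)+2\delta W$, and hence $\beta(v)\le Q(v)+1/16$.
- If $w=0$, then Solve is exact and $\beta(v)=Q(v)$.

Thus, $\beta(0)=1$, and $\beta(2\cdot4^n)\le9/16$ by Markov's inequality. Bisection, which does not require $\beta$ to be monotone, finds $v\ge1$ with
$$\beta(v)\le3/4<\beta(v-1).\tag{4}$$
We fix this $v$ and its $w$, and put $u=v+w$ and $\beta=\beta(v)$.

**TeamHit Algorithm.** The team consists of three groups.

> **Algorithm 1** The TeamHit Synthesis Algorithm
>
> 1. Compute $v$ satisfying (4), and the corresponding $w$ and $u$.
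> 2. *Early group.* For every $i$, add $2$ copies of agent $i$ playing $\mathrm{Solve}(i,0,u)$.
> 3. *Deadline group.* For every $i$, add $16$ copies of agent $i$ playing $\mathrm{Solve}(i,v,w+1)$.
> 4. *Greedy group.* Add one agent attaining $\mathit{Aut}_1$ and set $D\gets4^n$. Repeat $\lceil\log_{1/\theta}n\rceil$ times:
>    - call $\mathrm{Solve}(i,u,D)$ for all $i$;
>    - add a copy of the agent with the least $z$, playing the returned strategy;
>    - set $D\gets\max\{1,\lceil kz\rceil/k\}$.

**Proof of Theorem 4.** The team has the stated size, and $n\le N$ by Lemma 2. Let $\sigma$ be an optimal coordinated strategy. We write $\mathit{Coor}=\mathit{Early}+\mathit{Late}$, where
$$\mathit{Early}=\mathbb E_\sigma[\min\{\mathit{MHit},u\}],\qquad \mathit{Late}=\mathbb E_\sigma[(\mathit{MHit}-u)^+].$$

By (4), $Q(v-1)>11/16$. By Lemma 2, $Q$ drops by at most $3w\cdot kN/v\le3/16$ in the next $3w$ steps. Therefore,
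$$Q(t)\ge1/2\quad\text{for all }t<u+2w.\tag{5}$$
By (1), $\mathit{Late}\ge\sum_{t\ge u}Q(t)$. If $w=0$, this sum is at least $Q(v)=\beta$. If $w\ge1$, then by (5) it is at least $w$, which exceeds $\beta$. Moreover, $u\le2W(w+1)$. In both cases,
$$\mathit{Late}\ge\max\{w,\beta\},\qquad k\delta u\le(w+1)/16.\tag{6}$$

*Before the deadline.* Let $p(t)=\sum_i\Pr[\mathit{Hit}_i\le t]$, where agent $i$ plays its strategy from the early group. For $t<u$, inequality (5) gives
$$p(t)\le\sum_i(1-q_i(t))\le-\ln Q(t)\le\ln2.$$
Since $e^{-2x}\le1-x$ on $[0,\ln2]$, the probability that no agent of the early group arrives by time $t$ is at most $1-p(t)$. Summing over $t<u$ and using Lemma 3, we see that the team satisfies
$$\mathbb E[\min\{\mathit{MHit},u\}]\ \le\ u-\sum_i\big(u-g_i(u)\big)+\eta.$$
Here $\eta=0$ if $w=0$, because Solve is then exact. Otherwise, $\eta=k\delta u$, which is at most $\mathit{Late}/2$ by (6).

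On the other hand, the union bound and Lemma 1 give
$$\mathit{Early}\ \ge\ \sum_{t<u}\Big(1-\sum_i\Pr\nolimits_\sigma[\mathit{Hit}_i\le t]\Big)\ \ge\ u-\sum_i\big(u-g_i(u)\big).$$
Hence,
$$\mathbb E[\min\{\mathit{MHit},u\}]\le\mathit{Early}+\mathit{Late}/2.\tag{7}$$

*After the deadline.* Let $G$ be the first arrival time of the greedy group. By (3), the loop maintains the invariant $\mathbb E[(G-u)^+]\le D$.

Put $K=\max\{1,\mathit{Late}\}$ and $x=\ln\max\{1,D/K\}$. By (2), some $i$ has $g_i(u,D)\le Ke^{\theta x}$. By (6), $\delta u\le K/(8k)$. So the next value of $D$ is at most
$$(1+\delta)Ke^{\theta x}+\frac K{8k}+\frac1k\ \le\ Ke^{\theta x}\Big(1+\frac2k\Big).$$
Thus, each iteration replaces $x$ by at most $\theta x+2/k$. After $j$ iterations, $x\le\theta^jn\ln4+2$, and the final $D$ is at most $4e^2K\le30K$. Since $K\le4^n$, all values of $D$ have polynomial bit length, so the algorithm runs in polynomial time.

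The deadline group is independent of $G$, and all its agents miss the time $u$ with probability at most $\beta^{16}$. Furthermore, $\beta K\le\mathit{Late}$ by (6). Hence,
$$\mathbb E[(\mathit{MHit}-u)^+]\le30\beta^{16}K\le30\,(3/4)^{15}\,\mathit{Late}\le\mathit{Late}/2.$$
Adding this to (7) completes the proof. ∎

## 5 Conclusions

A controller for $k$ agents can always be replaced by about $\log_{k/(k-1)}N$ autonomous agents, and their strategies can be synthesized efficiently. For $k=N^{o(1)}$, this number is asymptotically optimal. It is needed already in an MDP where every agent makes a single binary decision.

We have not optimized the term $18k$, and an additive gap of order $k\log(k\log N)$ remains between Theorems 2(b) and 4. For fixed $k\ge3$, the optimal exponent in Theorem 3 lies between $(1-1/k)^k$ and $1/e$. We leave open its exact value, and also whether memoryless strategies suffice in Theorem 4.

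---

# Supplementary Material

## A Proof of Theorem 2

For integers $L,d\ge1$, consider the MDP of Fig. 1 where
$$\{x_1,\dots,x_m\}=\{i\,2^p\mid L\le i<2L,\ 0\le p<d\}\cup\{L\,2^d\}.$$
Then $m=Ld+1$, $x_1=L$, $x_m=L2^d$, and $x_{j+1}\le(1+1/L)x_j$. Since $\sum_jx_j\le3L^22^d$, the size of the MDP is at most $c_0kL^22^d$ for an absolute constant $c_0$. Recall that $\mathit{Coor}\le3$.

Put $y_j=(k-1)x_j$ and $y_0=0$. We first prove that, for every $r\ge1$,
$$\log_2\mathit{Aut}_r\ \ge\ \theta^re^{-r/(kL)}\,y_m-y_1-r\log_2(2m).\tag{8}$$

Each agent makes one decision, and it can sample its response to every offer in advance. Hence, it suffices to consider deterministic strategies. Let $j_i$ be the lowest offer at which agent $i$ gambles, with $j_i=m+1$ if it never does. Put $b_i=y_{j_i-1}$. Number the agents so that $b_1\le\dots\le b_r$, and put $b_0=0$ and $b_{r+1}=y_m$.

Let $c=(1+1/L)/(k-1)$. Whenever $b_i<y_m$, the offer $j_i$ exists and satisfies $x_{j_i}\le c(b_i+y_1)$. For $1\le\ell\le r+1$, define
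$$h_\ell=b_\ell-c\sum_{1\le i<\ell}(b_i+y_1).$$
We claim that $\mathbb E[\mathit{MHit}]\ge2^{h_\ell}/(r\,m^r)$ for every $\ell$.

First suppose that $b_\ell>b_{\ell-1}$, and consider the following event:

- every agent $i<\ell$ receives the offer $j_i$, gambles, and loses;
- every agent $i\ge\ell$ receives the offer $j_i-1$, and therefore accepts.

All these offers exist, because $b_i<y_m$ for $i<\ell$ and $b_i>0$ for $i\ge\ell$. The event has probability at least $m^{-r}2^{h_\ell-b_\ell}$. When it occurs, all $r$ agents wait in states with exit probability at most $2^{-b_\ell}$. The first arrival then takes at least $2^{b_\ell}/r$ steps on average, which proves the claim in this case.

If $b_\ell=b_{\ell-1}$ and $\ell>1$, then $h_\ell\le h_{\ell-1}$, and the claim follows by induction. If $b_1=b_0$, then $h_1=0$ and the claim for $\ell=1$ is trivial.

Now let $h=\max_\ell h_\ell$. For every $\ell$,
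$$b_\ell+y_1\le h+y_1+c\sum_{1\le i<\ell}(b_i+y_1).$$
By induction, $b_\ell+y_1\le(h+y_1)(1+c)^{\ell-1}$. For $\ell=r+1$, this gives $h\ge(1+c)^{-r}y_m-y_1$. Since $1+c=\theta^{-1}(1+1/(kL))$ and $r\le2^r$, we obtain (8).

**Part (a).** Let a single agent accept exactly the offers with $y_j\le\theta y_m$. At any other offer, $x_j>y_m/k$, so gambling adds at most $2^{y_m-x_j}\le2^{\theta y_m}$ steps on average. Hence, $\mathit{Aut}_1\le2+2^{\theta y_m}$.

For fixed $k,r,L$ and $d\to\infty$, inequality (8) gives
$$\log_2\mathit{Aut}_r\ge\big(\theta^re^{-r/(kL)}-o(1)\big)\,y_m.\tag{9}$$
In particular, $\mathit{Aut}_1\ge\mathit{Aut}_r\to\infty$. Part (a) follows by choosing $L$ large enough.

**Part (b).** Let $L=\lceil\ln N\rceil$, and let $d$ be the largest integer with $c_0kL^22^d\le N$. The assumptions on $r$ imply
$$k\le N/\ln^4N,\qquad r\le kL,\qquad\theta^r\ge k\ln^4N/N.$$
For large $N$, we have $1\le d=O(L)$ and $y_m\ge N/(4c_0L)$. So the first term in (8) is $\Omega(kL^3)$, while the subtracted terms are $O(kL\log L)$. All implied constants are absolute. Hence, $\mathit{Aut}_r\ge3N\ge N\cdot\mathit{Coor}$ once $N$ exceeds an absolute constant. ∎

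## B Proof of Theorem 3

We write $C=\mathit{Coor}$. For $D\ge1$, we have $1\le g_i(D)\le D$, and $g_i$ is nondecreasing. Since $\min\{t,D\}/D$ is nonincreasing in $D$, the function
$$\ell_i(D)=\ln\big(D/g_i(D)\big)$$
is nonnegative and nondecreasing. By (2),
$$\sum_i\ell_i(D)\ge\ln(D/C).\tag{10}$$

**From an order to a profile.** Fix an order $i_1,\dots,i_k$ of the agents, and put $D_0=H$ and $D_j=g_{i_j}(D_{j-1})$. During the first $H$ steps, agent $i_j$ plays a strategy attaining $g_{i_j}(D_{j-1})$. Applying (3) repeatedly, starting with the constant $Y=H$, gives $\mathbb E[\min\{\mathit{MHit},H\}]\le D_k$.

After $H$ steps, the agent from the definition of the diameter switches to its optimal single-agent strategy. Then
$$\mathit{Aut}\le D_k+H\cdot\Pr[\mathit{MHit}>H]\le2D_k.$$
It remains to find an order with small $D_k$.

**A random order.** The following argument is modeled on the analysis of the continuous greedy algorithm [Calinescu et al., 2011]. Let $\xi_1,\dots,\xi_k$ be independent and uniform in $[0,1]$. Let $D(s)$ be obtained from $H$ by applying all $g_i$ with $\xi_i\le s$, in increasing order of $\xi_i$. Let $D^{-i}(s)$ be defined in the same way with agent $i$ omitted.

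The process $D^{-i}$ is independent of $\xi_i$. Furthermore, $D^{-i}(s)\ge D(s)$, because every $g_j$ is nondecreasing and $g_i(D)\le D$. Almost surely,
$$\ln D(s)=\ln H-\sum_{i:\ \xi_i\le s}\ell_i\big(D^{-i}(\xi_i)\big).$$
Hence, the function $\mu(s)=\mathbb E[\ln(D(s)/C)]$ satisfies
$$\mu(s)=\mu(0)-\int_0^s\sum_i\mathbb E\big[\ell_i(D^{-i}(y))\big]\,dy.$$
By the monotonicity of $\ell_i$ and (10), the integrand is at least $\mu(y)$. So $e^s\mu(s)$ is nonincreasing, and $\mu(1)\le\ln(H/C)/e$. Therefore, some order has $D_k/C\le(H/C)^{1/e}$.

**Two agents.** Let $A=g_1(H)$ and $B=g_2(H)$. By symmetry, assume that $A\le B$. The two orders end with $F=g_2(A)$ and $F'=g_1(B)$. We have $F\le A$ and $F'\le(B/A)\,g_1(A)$. Using (2) twice,
$$F^2F'\le B\cdot g_1(A)\,g_2(A)\le ABC\le HC^2.$$
Hence, $\min\{F,F'\}/C\le(H/C)^{1/3}$.

**Optimality.** The instances of Section A are symmetric, with $C\le3$ and $H\le2+2^{y_m}$. By (9) with $r=k$ and large $L$, every exponent valid for $k$ agents is at least $(1-1/k)^k$. This tends to $1/e$.

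For $k=2$, the instances in the proof of Theorem 7 of [Jonáš et al., 2026] depend on a parameter $\varrho\to\infty$. They have $H=O(\varrho^4)$, $C=O(\varrho)$ and $\mathit{Aut}=\Omega(\varrho^2)$. Thus, $\mathit{Aut}=\Omega(H^{1/3}C^{2/3})$, and no exponent below $1/3$ is valid. ∎

## C Proof of Lemma 2

Since $\mathit{Coor}$ is finite, (1) implies that $q_i(t)\to0$ for some $i$. Maximal reachability probabilities in finite MDPs are attained, so $\iota_i$ belongs to the set $U$ of states from which $T_i$ can be reached almost surely. From every state of $U$, there is a path to $T_i$ using only actions whose successors all lie in $U$. Let the agent always play the first action of a shortest such path. From every state of $U$, it then arrives within $N$ steps with probability at least $2^{-N}$. Hence, $\mathit{Aut}_1\le N2^N\le4^N$.

The second claim is an MDP version of a bound for Markov chains from [Norris et al., 2017]. Fix $i$, and let $f_t(s)$ be the least probability of not reaching $T_i$ from $s$ within $t$ steps. The vectors $\Delta_t=f_{t-1}-f_t$ are nonnegative. The Bellman operator mapping $f_t$ to $f_{t+1}$ is nonexpansive in the maximum norm, so $\|\Delta_t\|_\infty$ is nonincreasing in $t$. Therefore,
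$$t\,\|\Delta_t\|_\infty\le\sum_{j=1}^t\sum_{s\in S}\Delta_j(s)\le|S|\le N.$$
This gives $0\le q_i(t-1)-q_i(t)\le N/t$. The claim follows because $Q$ is a product of $k$ such factors with values in $[0,1]$. ∎

## D Proof of Lemma 3

If $a+D\le1/\delta$, we use backward induction and a step counter. Otherwise, we equip the agent with an approximate counter in the style of [Morris, 1978].

Put $\varepsilon=\delta/12$ and $f(t)=a+\varphi_{a,D}(t)$ for real $t\ge0$ and for $t=\infty$. The function $f$ is nondecreasing, and $f(\lambda t)\le\lambda f(t)$ for $\lambda\ge1$. For $t\ge1$, we have $1\le f(t)\le a+D$.

**The counter.** Let $Z\ge1/\varepsilon$ be an integer specified below. Put $c_0=0$ and
$$c_{j+1}=c_j+\max\{1,\lfloor c_j/Z\rfloor\}.$$
Let $J$ be the first index with $c_J\ge a+D$. Then $J=O(Z\log(2(a+D)))$. The counter starts at $c_0$ and stops at $c_J$. In each step, it moves from $c_j$ to $c_{j+1}$ with probability $1/(c_{j+1}-c_j)$, independently of the MDP.

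We use Theorems 2.1 and 3.1 of [Janson, 2018]. Let $X$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with success probabilities at least $p$, and let $\mu=\mathbb E[X]$. Then $\Pr[X\ge\lambda\mu]$ for $\lambda\ge1$, and $\Pr[X\le\lambda\mu]$ for $0<\lambda\le1$, are at most $e^{-p\mu(\lambda-1-\ln\lambda)}$.

The time $X_j$ at which the counter reaches $c_j$ is such a sum, with mean $c_j$. If $c_j\le Z$, then $X_j=c_j$. Otherwise, we can take $p=Z/c_j$. Hence, the event $\mathcal G$ that
$$c_j/(1+\varepsilon)\le X_j\le(1+\varepsilon)c_j\quad\text{for all }j\le J$$
fails with probability at most $2Je^{-\Omega(\varepsilon^2Z)}$. We choose $Z$, polynomial in $1/\varepsilon$ and $\log(2(a+D))$, so that this is at most $\varepsilon/(a+D)$.

Suppose that $\mathcal G$ holds and the counter shows $c_j$ at time $t$. Then $c_j\le(1+\varepsilon)t$. In the other direction, there are three cases:

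- if $j=J$, then $f(c_j)=a+D\ge f(t)$;
- if $j<J$ and $c_j<Z$, then $t=c_j$;
- otherwise, $t<X_{j+1}\le(1+\varepsilon)(1+1/Z)c_j\le(1+3\varepsilon)c_j$.

Thus, $f(t)$ and $f(c_j)$ differ by a factor of at most $1+3\varepsilon$.

**The strategy.** Let $\widehat{\mathit{Hit}}$ be the counter value at time $\mathit{Hit}_i$, or $c_J$ if $\mathit{Hit}_i=\infty$. Both $f(\mathit{Hit}_i)$ and $f(\widehat{\mathit{Hit}})$ are at least $1$, and the complement of $\mathcal G$ contributes at most $\varepsilon$ to their expectations. Hence, the two expectations differ by a factor of at most $1+4\varepsilon$. This holds for every strategy, including those that read the counter.

Minimizing $\mathbb E[f(\widehat{\mathit{Hit}})]$ is a terminal-payoff problem in the product of $M$ and the counter. It stops when $T_i$ or $c_J$ is reached, which happens almost surely under every strategy. Linear programming yields its value $\nu$ and an optimal memoryless strategy in polynomial time. This is a finite-memory strategy in $M$ whose memory is the counter. Under this strategy,
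$$\mathbb E[f(\mathit{Hit}_i)]\ \le\ (1+4\varepsilon)\nu\ \le\ (1+4\varepsilon)^2\big(a+g_i(a,D)\big).$$
Since $(1+4\varepsilon)^2\le1+\delta$, the number $z=(1+4\varepsilon)\nu-a$ has the required properties. ∎
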